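\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HK}{\mathrm{HK}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\DR}{\mathsf{D}_R}
\newcommand{\AR}{\mathsf{A}_R}
\newcommand{\dd}{\,\mathrm{d}}

\title{How Local Is the Linearized Hellinger--Kantorovich Distance?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hellinger--Kantorovich distance moves no mass further than $\pi/2$. This suggests that its logarithmic map depends on the sample in an essentially local way. We determine to what extent this is true for the uniform reference measure. If two samples agree on a ball of radius $2R$ and have bounded local mass there, then the mean squared difference of their logarithms on the concentric ball of radius $R$ is $O(R^{-7})$, whatever the samples do outside. In every dimension $d\geq2$ this rate is optimal up to a constant factor. The decay is exponential on the line, for samples without voids, and for point clouds with weights bounded below.
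\end{abstract}

\section{Introduction}

\subsection{Overview}
The Hellinger--Kantorovich (HK) distance \cite{CPSV,KMV,LMS} compares non-negative measures by a combination of transport and growth. Following the linearization of the Wasserstein distance in \cite{Wang}, Cai, Cheng, Schmitzer and Thorpe \cite{CCST} introduced a logarithmic map for HK. It represents a sample $\mu$ by a velocity field $v$ and a growth field $\alpha$ over a reference measure $\mu_0$. They argue that the main advantage over the balanced embedding is that mass discrepancies are resolved where they occur \cite[Remark 3.12]{CCST}, and they illustrate this with two ellipses of varying size.

This raises a question that does not seem to have been asked. \emph{If a sample is changed far away from a region, how much can its logarithm change in that region?}

For balanced transport there is no decay: moving mass from one end of an interval to the other shifts the whole optimal map in between. For HK no particle travels further than $\pi/2$, but one particle can displace the next, so there is no finite range of dependence. Near the Lebesgue measure $\mu_0$ one has formally $\mu-\mu_0\approx\alpha-\frac14\Delta\alpha$, and the Green's function of this operator decays like $e^{-2|x|}$. One is therefore led to expect exponential decay. We will see that in dimension $d\geq2$ this fails for general samples, and that a universal power law takes its place.

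\subsection{Stability and localization}
The dependence of balanced optimal maps on the target has been quantified in \cite{MDC,DM}, and recently with sharp exponents in \cite{OAI,LM}. These estimates are global. They measure the size of a perturbation and do not see its distance from the point of observation. For HK, Sarrazin and Schmitzer \cite{SS} express the logarithm through dual potentials and prove qualitative continuity results. Gallou\"et, Ghezzi and Vialard \cite{GGV} prove regularity of the potentials under a condition that keeps transport distances away from $\pi/2$. Medina, Nguyen and Schmitzer \cite{MNS} solve entropic unbalanced problems by iterating over subdomains and prove that the iteration converges. We are not aware of an earlier estimate for the spatial decay of perturbations of the HK logarithm.

\subsection{Semi-discrete transport}
We work with finitely supported samples, for which Bourne, Schmitzer and Wirth \cite{BSW} describe optimal plans by generalized Laguerre cells. It is well known that the derivative of the cell masses is a graph Laplacian \cite{KMT}. Integrating it along a segment of potentials is the approach of \cite{MDC}, and smoothing the cells is familiar from entropic transport \cite{Del}. From elliptic theory we borrow power test functions \cite{Moser}, Agmon's use of Hardy inequalities to prove decay \cite{Agmon}, the derivation of Hardy inequalities from positive supersolutions (see \cite{FS}), and the use of the potential as a barrier for the linearized Monge--Amp\`ere operator \cite{CG}.

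\subsection{Contribution and outline}
Let $\mu_0$ be the Lebesgue measure on a large domain in $\R^d$, $d\geq2$, and let $(v_i,\alpha_i)$ be the logarithm of $\mu_i$. Our main result (Theorems \ref{thm:upper} and \ref{thm:lower}) is that for large $R$
\[
c\,R^{-7}\ \leq\ \sup_{\mu_1,\mu_2}\ \frac1{|B_R|}\int_{B_R}\Big(|v_1-v_2|^2+\tfrac14|\alpha_1-\alpha_2|^2\Big)\dd x\ \leq\ C\,R^{-7}.
\]
The supremum runs over all samples that agree on $B_{2R}$ and whose common part has mass at most one in each unit ball. No regularity is assumed, and nothing is assumed outside $B_{2R}$. The same two-sided bound holds for the mean of $|\alpha_1-\alpha_2|$. Theorem \ref{thm:exp} identifies three situations in which the decay is exponential, including all samples in dimension one.

The exponent has the following informal explanation. Heavy parts of a sample at distance exactly $\pi$ from each other leave a thin slit between their zones of influence, which light atoms can use. If the slit has width $\delta$, the plan has density $\delta^2$ in it. A chain of such slits has conductance $\delta^2$ per link and absorbs perturbations at rate $\delta^3$. It therefore transmits them over a distance $R=\delta^{-1/2}$, up to a relative size $1/R$ at which the slits saturate. The resulting error is $\delta^3/R=R^{-7}$ per unit volume.

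Section \ref{sec:log} recalls the logarithmic map and reduces the problem to discrete samples. Section \ref{sec:network} associates an electrical network with a change of cells and proves a Hardy inequality for it, which is the main new tool. Section \ref{sec:upper} contains the algebraic upper bound, Section \ref{sec:exp} the exponential bounds, and Section \ref{sec:lower} the extremal example.

\subsection{Preliminaries and notation}
\begin{itemize}
\item $\Omega\subset\R^d$ is compact and convex with non-empty interior, and $\mu_0$ is the Lebesgue measure on $\Omega$. A sample is a finite non-negative measure on $\Omega$.
\item $B(x,r)$ is a closed ball and $B_r=B(0,r)$.
\item We set $\varrho=\pi/2$ and $k(x)=\cos(\min\{|x|,\varrho\})$. The function $k$ is $1$-Lipschitz and $k^2$ is of class $C^{1,1}$.
\item For $|x-y|<\varrho$ we set $g(x,y)=\nabla_x\log k(x-y)=\tan(|y-x|)\frac{y-x}{|y-x|}$.
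\item For a vector $Z$ we write $\bar Z_{ij}=\max\{Z_i,Z_j\}$.
\item The constants $c,C,R_0>0$ depend only on $d$, and $R\geq R_0$ throughout.
\end{itemize}

\section{Logarithmic map}\label{sec:log}

\subsection{Definition}
By \cite{LMS}, $\HK(\mu_0,\mu)^2$ is the minimum of
\begin{equation}\label{eq:LET}
\int-\log k(x-y)^2\dd\gamma(x,y)+\KL(\mathrm P_{0\sharp}\gamma\,|\,\mu_0)+\KL(\mathrm P_{1\sharp}\gamma\,|\,\mu)
\end{equation}
over non-negative measures $\gamma$ on $\Omega^2$. Here $\mathrm P_0,\mathrm P_1$ are the projections and $\KL$ is the divergence with integrand $\varphi(\sigma)=\sigma\log\sigma-\sigma+1$. The minimizer $\gamma$ is unique because $\mu_0$ is absolutely continuous \cite[Theorem 6.6]{LMS}. The logarithm $\Log(\mu)=(v,\alpha)$ is given by
\begin{equation}\label{eq:log}
(1+\tfrac\alpha2)\,\mu_0=\mathrm P_{0\sharp}\gamma,\qquad v\,\mu_0=\mathrm P_{0\sharp}(g\,\gamma).
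\end{equation}
These are the formulas of \cite[Proposition 4.1]{CCST}, simplified by the optimality condition $u_0(x)u_1(y)k(x-y)^2=1$ for the densities $u_0,u_1$ of $\mu_0,\mu$ with respect to the marginals of $\gamma$; see \cite[Theorem 6.3]{LMS} and \cite[Section 3.3]{SS}. The third, measure-valued component of the logarithm vanishes for our $\mu_0$ \cite[Remark 4.3]{CCST}.

\begin{definition}[Local discrepancy]
Two samples $\mu_1,\mu_2$ form an \emph{$R$-pair} if $B_{2R}\subset\Omega$, they have the same restriction $\nu$ to $B_{2R}$, and $\nu(B(x,1))\leq1$ for all $x$. With $\Log(\mu_i)=(v_i,\alpha_i)$ we set
\[
\DR=\int_{B_R}\Big(|v_1-v_2|^2+\tfrac14|\alpha_1-\alpha_2|^2\Big)\dd x,\qquad \AR=\int_{B_R}|\alpha_1-\alpha_2|\dd x.
\]
\end{definition}
Thus $\DR$ is the contribution of $B_R$ to the squared linearized HK distance between $\mu_1$ and $\mu_2$.

\subsection{Discrete samples}
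Let $(y_i)_{i\in I}$ be finitely many distinct points of $\Omega$, called atoms. To a vector of \emph{heights} $b\in[0,\infty)^I$ we associate
\[
k_i=k(\cdot-y_i),\qquad s_i=b_ik_i,\qquad s=\max_is_i,\qquad f=s^2,
\]
\[
V_i=\{x\in\Omega:s_i(x)=s(x)>0\},\qquad p_i=\int_{V_i}f\dd x,\qquad m_i(b)=b_i^2p_i.
\]
Objects associated with $\tilde b$, $\hat b$ or $b^t$ carry the same decoration. Where $k_i>0$ we set $g_i=g(\cdot,y_i)$ and $N_i=(k_i,\nabla k_i)=k_i\,(1,g_i)$, a unit vector in $\R^{d+1}$. Where $k_ik_j>0$,
\begin{equation}\label{eq:twist}
(g_i-g_j)\cdot(y_i-y_j)\geq|y_i-y_j|^2,\qquad|N_i-N_j|\geq c\,|y_i-y_j|.
\end{equation}
Indeed, $-\log k$ is $1$-strongly convex, and $z\mapsto(\cos|z|,\frac z{|z|}\sin|z|)$ is bi-Lipschitz from $B_\varrho$ onto a hemisphere. By the first inequality, distinct cells $V_i$ overlap in null sets. We define $T=y_i$ on $V_i$, and
\begin{equation}\label{eq:W}
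W=(f,\tfrac12\nabla f),\qquad\text{so that}\qquad W=s\,b_i\,N_i\quad\text{a.e.\ on }V_i.
\end{equation}
The next statement is essentially contained in \cite{BSW,SS}.

\begin{proposition}[Logarithm of a discrete sample]\label{prop:discrete}
Let $\mu=\sum_im_i\delta_{y_i}$ with all $m_i>0$. There is $b$ with $m_i(b)=m_i$ for all $i$, and $\Log(\mu)=(v,\alpha)$ satisfies $(1+\frac\alpha2,v)=W$.
\end{proposition}
\begin{proof}
The function $b\mapsto\int_\Omega f+\sum_im_ib_i^{-2}$ is differentiable and has compact sublevel sets in $(0,\infty)^I$. At a minimizer, $m_i(b)=m_i$. We have $-\log k_i^2+\log f+\log b_i^{-2}\geq0$ where $k_i>0$, and $\varphi(\sigma)\geq\sigma\log\tau+1-\tau$ for all $\tau>0$. Hence \eqref{eq:LET} is at least $\int_\Omega(1-f)+\sum_im_i(1-b_i^{-2})$ for every $\gamma$. Equality holds for $\gamma=(\mathrm{id},T)_\sharp(f\mu_0)$, whose marginals have densities $f$ and $b_i^{-2}$. Now apply \eqref{eq:log}.
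\end{proof}

\begin{lemma}[Comparison and local bound]\label{lem:comparison}\leavevmode
\begin{enumerate}
\item[(i)] If $m_i(b)\leq m_i(\tilde b)$ and $m_i(\tilde b)>0$ for all $i$, then $b\leq\tilde b$.
\item[(ii)] If $\mu=\sum_jm_j(b)\delta_{y_j}$, then $b_i^4\,|B(y_i,1)\cap\Omega|\leq C\mu(B(y_i,3))$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $i$ maximize $\lambda=b_i/\tilde b_i$ and suppose $\lambda>1$. Then $\tilde V_i\subset V_i$, so $m_i(b)\geq\lambda^4m_i(\tilde b)$, a contradiction.

(ii) On $B(y_i,1)$ we have $f^2\geq cb_i^4$, and on $V_j$ we have $f^2\leq b_j^2f$. Integrate over $B(y_i,1)\cap\Omega$.
\end{proof}
In particular the heights in Proposition \ref{prop:discrete} are unique. Atoms of mass zero are given height zero.

\subsection{Reduction to discrete samples}\label{sec:reduction}
We need only a weak form of the continuity studied in \cite{SS}.

\begin{lemma}\label{lem:approx}
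If finitely supported samples $\mu^n$ converge weakly* to $\mu$, then $\Log(\mu^n)$ converges weakly to $\Log(\mu)$ in $L^2(\Omega)$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:comparison}(ii) the heights are bounded uniformly in $n$. So are the logarithms, the masses of the optimal plans $\gamma^n$, and $\int|g|^2\dd\gamma^n\leq|\Omega|\max_ib_i^2$. The functional \eqref{eq:LET} is jointly lower semicontinuous in $(\gamma,\mu)$, and HK metrizes weak* convergence \cite[Theorem 7.15]{LMS}. Hence $\gamma^n$ converges to the unique optimal plan for $\mu$. The function $g$ is continuous on $\{|x-y|<\varrho\}$, its norm tends to infinity at the boundary of this set, and it is uniformly integrable. So \eqref{eq:log} passes to the limit.
\end{proof}

To bound $\AR$ and $\DR$ from above it suffices, by the triangle inequality, to compare $\nu$ with $\tilde\mu\in\{\mu_1,\mu_2\}$. Push both measures forward by a map $\Omega\to\Omega$ with finite range that moves points by at most $\varepsilon\leq1/10$. By Lemma \ref{lem:approx} and weak lower semicontinuity of norms, it suffices to bound $\AR$ and $\DR$ for the images, uniformly in $\varepsilon$.

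The images are ordered and agree on $B_{2R-1}$. By Lemma \ref{lem:comparison} their heights satisfy $b\leq\tilde b$, and $\tilde b_i\leq K$ for $|y_i|\leq2R-4$, where $K\geq1$ depends only on $d$. Now discard all atoms outside $B_{2R-4}$. This changes neither $f$ nor $\tilde f$ on $B_{2R-6}$, and the remaining $k_i$ are supported in $\Omega$. We may thus take cells and integrals in all of $\R^d$ and assume
\begin{equation}\label{eq:setting}
y_i\in B_{2R},\qquad0<b_i\leq\tilde b_i\leq K,\qquad b_i^2p_i=\tilde b_i^2\tilde p_i\quad\text{if }|y_i|\leq2R-8.
\end{equation}
Note that $\tilde p_i\leq p_i$ if $|y_i|\leq 2R-8$. The functions $f\leq\tilde f$ are bounded, Lipschitz and semiconvex with constants $C$, and
\[
\AR=2\int_{B_R}(\tilde f-f),\qquad\DR=\int_{B_R}|W-\tilde W|^2.
\]

\section{The network of cells}\label{sec:network}

\subsection{Conductances}
When the heights change, neighbouring cells exchange mass like the nodes of an electrical network. Throughout this section $y_i\in B_{2R}$, $h\in[0,\infty)^I$, and $b_i^t=b_ie^{th_i}\in(0,K]$ for $t\in[0,1]$. We write $\ell_{ij}(t)=|y_i-y_j|+|b_i^t-b_j^t|$.

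\begin{proposition}[Conductances]\label{prop:network}
There are non-negative functions $w_{ij}=w_{ji}\in L^\infty(0,1)$, $i\neq j$, which vanish if $|y_i-y_j|\geq\pi$, with the following properties.
\begin{enumerate}
\item[(i)] For all $\phi\in\R^I$ one has $\sum_i\phi_i(p_i^1-p_i^0)=\E(h,\phi)$, where
\[
\E(\psi,\phi)=\int_0^1\Big[\sum_{i<j}w_{ij}(\psi_i-\psi_j)(\phi_i-\phi_j)+2\sum_ip_i^t\psi_i\phi_i\Big]\dd t.
\]
\item[(ii)] Let $\Theta(x,y,\beta)$ be continuous on $\{|x-y|\leq\varrho,\ 0\leq\beta\leq K\}$, bounded by $\Lambda$, $\Lambda$-Lipschitz in $(y,\beta)$, and zero for $|y|>r-\pi$. Then $\I(b)=\sum_i\int_{V_i}\Theta(x,y_i,b_i)f\dd x$ satisfies
\[
|\I(b^1)-\I(b^0)|\leq C\Lambda\int_0^1\Big[\sum_{y_i,y_j\in B_r}w_{ij}\ell_{ij}|h_i-h_j|+\sum_{y_i\in B_r}p_i^th_i\Big]\dd t.
\]
\item[(iii)] For a.e.\ $t$ and all $\delta>0$,
\[
\sum_{b_i^t,\,b_j^t\leq\delta}w_{ij}|y_i-y_j|^2\leq C\delta^2R^d.
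\]
\item[(iv)] For a.e.\ $t$ and all $i$,
\[
\sum_jw_{ij}(b_j^t-b_i^t)\geq c\sum_jw_{ij}\,b_j^t\,|y_i-y_j|^2-Cp_i^t.
\]
\end{enumerate}
\end{proposition}

Property (iii) says that low atoms conduct poorly. Property (iv) says that a random walk on the network cannot move quickly without gaining height on average. It comes from the curvature of the sphere on which the vectors $N_i$ lie.

\begin{proof}
We smooth the maximum. For $n\geq3$ and the heights $b^t$, set
\[
S=\Big(\sum_is_i^n\Big)^{1/n},\qquad F_i=s_i^nS^{2-n},\qquad F_{ij}=(n-2)\,s_i^ns_j^nS^{2-2n},\qquad w_{ij}^n=\int F_{ij}\dd x,
\]
with $F_i=F_{ij}=0$ where $S=0$. The functions $F_i$ are Lipschitz and converge boundedly a.e.\ to $f^t1_{V_i^t}$ as $n\to\infty$. Differentiation gives
\begin{equation}\label{eq:derivatives}
\partial_tF_i=2h_iF_i+\sum_jF_{ij}(h_i-h_j),\qquad\nabla F_i=2g_iF_i+\sum_jF_{ij}(g_i-g_j).
\end{equation}

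Integrate the second identity against $y_i-x$ and sum over $i$. Since $g_i\cdot(y_i-x)\geq0$, \eqref{eq:twist} yields
\[
\sum_{i<j}w_{ij}^n|y_i-y_j|^2\leq d\int S^2\dd x.
\]
Removing other atoms increases $F_{ij}$. Applying the last inequality to a subset $I'\subset I$ therefore gives
\[
\sum_{i,j\in I'}w_{ij}^n|y_i-y_j|^2\leq C|I|^{2/n}R^d\max_{i\in I'}(b_i^t)^2.
\]
In particular the $w_{ij}^n$ are bounded in $L^\infty(0,1)$. Let $w_{ij}$ be their weak* limits along a subsequence. As there are finitely many subsets $I'$, (iii) follows.

Set $\Theta_i=\Theta(x,y_i,b_i^t)$. The first identity in \eqref{eq:derivatives} gives
\[
\partial_t\sum_iF_i\Theta_i=\sum_{i<j}F_{ij}(h_i-h_j)(\Theta_i-\Theta_j)+\sum_iF_i\,(2h_i\Theta_i+\partial_t\Theta_i).
\]
Integrating and letting $n\to\infty$ proves (ii). With constants $\phi_i$ in place of $\Theta_i$ it proves (i).

For (iv) we drop the superscript $t$. Integrate the second identity in \eqref{eq:derivatives} against $s_i\nabla k_i$ over $B(y_i,\varrho)$. Since $\Delta k_i\geq-d$ inside this ball and $F_i$ vanishes on its boundary,
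\begin{equation}\label{eq:drift}
\sum_j\int F_{ij}\,s_i\nabla k_i\cdot(g_j-g_i)=\int F_i\big(3b_i|\nabla k_i|^2+s_i\Delta k_i\big)\geq-dK\int F_i.
\end{equation}
Where $k_ik_j>0$ we have $\nabla k_i\cdot(g_j-g_i)=N_i\cdot N_j/k_j-1/k_i$, and hence
\[
b_j-b_i=s_i\nabla k_i\cdot(g_j-g_i)+\tfrac12b_j|N_i-N_j|^2+b_j\Big(1-\frac{s_i}{s_j}\Big)N_i\cdot N_j.
\]
Multiply by $F_{ij}$, integrate and sum over $j$. The first two terms are bounded below by \eqref{eq:drift} and \eqref{eq:twist}. For the third, let $\tau=\min\{s_i/s_j,s_j/s_i\}$. Then $F_{ij}|1-s_i/s_j|\leq S^2n\tau^{n-1}(1-\tau)$, which tends to zero boundedly. Passing to the weak* limit gives (iv).
\end{proof}

\subsection{A Hardy inequality}
We write $\E(Z)=\E(Z,Z)$. Individual conductances can be arbitrarily large compared with the cell masses. The following inequality compensates for this.

\begin{proposition}[Hardy inequality]\label{prop:hardy}
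For all $Z\in[0,\infty)^I$,
\[
\int_0^1\sum_{i<j}w_{ij}\Big(\bar b_{ij}^t\,|y_i-y_j|^2+|b_i^t-b_j^t|^2\Big)\bar Z_{ij}^2\dd t\leq C\,\E(Z).
\]
\end{proposition}
\begin{proof}
Fix $t$ and drop it from the notation. Set $\Phi_i=1+K+K^2-b_i-b_i^2\in[1,C]$. Then $\Phi_i-\Phi_j=(1+2b_i)(b_j-b_i)+(b_j-b_i)^2$, so Proposition \ref{prop:network}(iv) gives
\[
\sum_jw_{ij}(\Phi_i-\Phi_j)\geq c\sum_jw_{ij}\big(b_j|y_i-y_j|^2+|b_i-b_j|^2\big)-Cp_i.
\]
Multiply by $Z_i^2/\Phi_i$, sum over $i$, and use $(\Phi_i-\Phi_j)(Z_i^2/\Phi_i-Z_j^2/\Phi_j)\leq(Z_i-Z_j)^2$. We obtain
\[
\sum_{i,j}w_{ij}\big(b_j|y_i-y_j|^2+|b_i-b_j|^2\big)Z_i^2\leq C\sum_{i<j}w_{ij}(Z_i-Z_j)^2+C\sum_ip_iZ_i^2.
\]
Finally, label each edge so that $b_j\geq b_i$, use $\bar Z_{ij}^2\leq2Z_i^2+2(Z_i-Z_j)^2$, and note that the bracket is bounded whenever $w_{ij}\neq0$.
\end{proof}

The Hardy inequality is weak at low heights, which is where Proposition \ref{prop:network}(iii) is strong. Balancing the two determines the exponent of our main result. Let $Q$ be the measure on $[0,1]\times\{i<j\}$ with density $w_{ij}\ell_{ij}^2$.

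\begin{lemma}[Interpolation]\label{lem:interpolation}
The total mass of $Q$ is at most $CR^d$, and for $Z\in[0,1]^I$,
\[
\int\bar Z^{3/2}\dd Q\leq CR^{d/3}\E(Z)^{2/3}.
\]
\end{lemma}
\begin{proof}
Let $0<\delta\leq K$ and use $\ell_{ij}^2\leq2|y_i-y_j|^2+2|b^t_i-b^t_j|^2$. Apply Proposition \ref{prop:network}(iii) to the first term on edges with $\bar b^t_{ij}\leq\delta$, and Proposition \ref{prop:hardy} to everything else. This gives
\[
Q(\bar Z\geq\tau)\leq C\Big(\delta^2R^d+\frac{\E(Z)}{\delta\tau^2}\Big).
\]
The choice $Z=1$, $\tau=1$, $\delta=K$ bounds the total mass, so the inequality holds for $\delta>K$ as well. Optimizing in $\delta$ yields $Q(\bar Z\geq\tau)\leq CR^{d/3}\E(Z)^{2/3}\tau^{-4/3}$. Integrate against $\frac32\tau^{1/2}\dd\tau$ over $(0,1)$.
\end{proof}

\section{Algebraic decay}\label{sec:upper}

\begin{theorem}[Locality of the logarithmic map]\label{thm:upper}
In every dimension, every $R$-pair satisfies
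\[
\AR+\DR\leq CR^{d-7}.
\]
\end{theorem}

\begin{remark}[Length scale and tiles]
For the length scale $\kappa$ of \cite[Remark 3.3]{CCST}, assume $\nu(B(x,\kappa))\leq M\kappa^d$ for all $x$ and $R\geq R_0\kappa$. Multiplying a sample by $M$ multiplies $W$ by $\sqrt M$. By rescaling, the mean of $|v_1-v_2|^2+\frac{\kappa^2}4|\alpha_1-\alpha_2|^2$ over $B_R$ is then at most $CM\kappa^2(\kappa/R)^7$. Taking $\mu_2=\nu$, this bounds the error made on an interior tile when the logarithm of a large image is computed independently on overlapping tiles.
\end{remark}

The proof requires three lemmas. We work in the setting \eqref{eq:setting}.

\subsection{Energy estimates}
Let $H_i=\log(\tilde b_i/b_i)\geq0$. For $\eta\in(0,1]$ set
\[
h_i=\min\{H_i,\eta\},\qquad z_i=h_i/\eta,\qquad\hat b_i=b_ie^{h_i},\qquad M_\eta(r)=\sum_{|y_i|\leq r,\ H_i>\eta}p_i.
\]
We use the network for the path from $b$ to $\hat b$, which depends on $\eta$. Observe that
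\begin{equation}\label{eq:truncation}
\hat f\leq\tilde f,\qquad\text{and if $H_j\leq\eta$, then $\tilde V_j\subset\hat V_j$ and $\hat f=\tilde f$ on $\tilde V_j$.}
\end{equation}
Call $(r,L)$ \emph{admissible} if $r\geq R$, $L\geq4$ and $r+2L\leq2R-8$. In that case define
\[
\zeta_i=\min\Big\{1,\frac{(r+L-|y_i|)_+}L\Big\},\qquad\chi_i=\zeta_i^4,\qquad Z_i=\chi_iz_i^{4/7},\qquad X_\eta(r,L)=\E(Z)+\sum_ip_iZ_i^2.
\]

\begin{lemma}[Caccioppoli inequality]\label{lem:caccioppoli}
For admissible $(r,L)$,
\begin{align}
X_\eta(r,L)&\leq C\int_0^1\sum_{i<j}w_{ij}(\chi_i-\chi_j)^2\bar z_{ij}^{8/7}\dd t+C\,\frac{M_\eta(r+2L)}{\eta L},\label{eq:cacc1}\\
X_\eta(r,L)&\leq C_1\Big(\frac{R^d}{L^6}+\frac{M_\eta(r+2L)}{\eta L}\Big),\label{eq:cacc2}
\end{align}
where $C_1$ depends only on $d$.
\end{lemma}
\begin{proof}
Let $\phi_i=\chi_i^2z_i^{1/7}$, so that $z_i\phi_i=Z_i^2$. Where $\phi_i\neq0$ we have $p_i-\tilde p_i=(1-e^{-2H_i})p_i\geq\frac12h_ip_i$. Proposition \ref{prop:network}(i) therefore gives
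\[
\eta\,\E(z,\phi)+\frac\eta2\sum_ip_iZ_i^2\leq\sum_i\phi_i(\hat p_i-\tilde p_i)=\sum_{i,j}\int_{\hat V_i\cap\tilde V_j}(\phi_i\hat f-\phi_j\tilde f).
\]
By \eqref{eq:truncation} only indices with $H_j>\eta$ contribute. For these $\phi_j=\chi_j^2$, so the integrand is at most $(\chi_i^2-\chi_j^2)\tilde f\leq C\tilde f/L$. It vanishes unless $|y_j|\leq r+2L$, in which case $\tilde p_j\leq p_j$. Thus
\begin{equation}\label{eq:tested}
\E(z,\phi)+\tfrac12\sum_ip_iZ_i^2\leq\frac C{\eta L}M_\eta(r+2L).
\end{equation}

Consider an edge with $z_i\geq z_j$ and $z_i>0$, and put $q=z_i^{-3/7}(z_i-z_j)\leq z_i^{4/7}$. By concavity,
\begin{equation}\label{eq:powers}
\tfrac47q\leq z_i^{4/7}-z_j^{4/7}\leq q,\qquad(z_i-z_j)(z_i^{1/7}-z_j^{1/7})\geq\tfrac17q^2.
\end{equation}
Using $|\chi_i^2-\chi_j^2|\leq2\chi_i|\chi_i-\chi_j|+(\chi_i-\chi_j)^2$ and Young's inequality, we find
\[
(z_i-z_j)(\phi_i-\phi_j)\geq\tfrac17\chi_i^2q^2-|\chi_i^2-\chi_j^2|\,q\,z_i^{4/7}\geq\tfrac1{14}\chi_i^2q^2-C(\chi_i-\chi_j)^2z_i^{8/7}.
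\]
Since $|Z_i-Z_j|\leq\chi_iq+|\chi_i-\chi_j|z_i^{4/7}$, this and \eqref{eq:tested} prove \eqref{eq:cacc1}.

On the same edge $\bar\zeta_{ij}\leq\zeta_i+\pi/L$ and $\zeta_i^6z_i^{8/7}\leq Z_i^{3/2}$. Hence
\[
(\chi_i-\chi_j)^2z_i^{8/7}\leq CL^{-2}|y_i-y_j|^2\big(\bar Z_{ij}^{3/2}+L^{-6}\big).
\]
By Lemma \ref{lem:interpolation}, the integral in \eqref{eq:cacc1} is at most $CL^{-2}R^{d/3}X_\eta(r,L)^{2/3}+CL^{-8}R^d$. Young's inequality gives \eqref{eq:cacc2}.
\end{proof}

Next we show that the relative change of height exceeds $C/R$ only on cells of small total mass.

\begin{lemma}\label{lem:saturation}
There is $\eta\in[c/R,C/R]$ with $M_\eta(7R/4)\leq CR^{d-6}$.
\end{lemma}
\begin{proof}
For admissible $(r,L)$ we have $M_{\eta/2}(r)\leq4X_\eta(r,L)$. Let $A=\max\{4,2^9C_1\}$ and set
\[
\eta_l=2^{-l},\qquad L_l=A2^l,\qquad r_0=2R-8,\qquad r_{l+1}=r_l-2L_l,\qquad a_l=2^{6l}M_{\eta_l}(r_l).
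\]
As long as $r_{l+1}\geq R$, \eqref{eq:cacc2} gives $a_{l+1}\leq CR^d+\frac12a_l$. Since $a_0\leq\int f\leq CR^d$, we obtain $a_l\leq CR^d$. Now $r_l\geq2R-2A2^l$, so it suffices to take the largest $l$ with $2A2^l\leq R/4$.
\end{proof}

\subsection{From energy to the logarithmic map}

\begin{lemma}\label{lem:conversion}
Let $\eta\in(0,1]$, let $(3R/2,L)$ be admissible, and let $X=X_\eta(3R/2,L)$. Then
\[
\AR+\DR\leq CY,\qquad\text{where}\quad Y=R^{-1}\big(\eta R^{d/6}X^{5/6}+X\big).
\]
\end{lemma}
\begin{proof}
Let $\omega:\R^d\to[0,1]$ be supported in $B_{4R/3}$ with $|\nabla\omega|\leq C/R$. Let $\Theta$ be either $\omega(x)-\omega(y)$ or $(\omega(x)-\omega(y))\beta^2$. Proposition \ref{prop:network}(ii) applies with $r=3R/2$ and $\Lambda=C/R$. On $B_r$ we have $Z=z^{4/7}$, so $z_i\leq Z_i^{5/3}$, and $|z_i-z_j|\leq\frac74|Z_i-Z_j|\bar Z_{ij}^{3/4}$ by \eqref{eq:powers}. H\"older's inequality and Lemma \ref{lem:interpolation} give
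\[
|\I(\hat b)-\I(b)|\leq\frac{C\eta}R\Big[\E(Z)^{1/2}\Big(\int\bar Z^{3/2}\dd Q\Big)^{1/2}+R^{d/6}\E(Z)^{5/6}\Big]\leq\frac{C\eta}RR^{d/6}X^{5/6}.
\]
By \eqref{eq:truncation} we also have $|\I(\tilde b)-\I(\hat b)|\leq2\Lambda M_\eta(r)\leq CX/R$. Hence $|\I(\tilde b)-\I(b)|\leq CY$.

By \eqref{eq:W}, the two choices of $\Theta$ give
\[
\I(b)=\int\omega f-\sum_i\omega(y_i)p_i\qquad\text{and}\qquad\I(b)=\int\omega|W|^2-\sum_i\omega(y_i)b_i^2p_i.
\]
With $u=\tilde f-f\geq0$, it follows from \eqref{eq:setting} that
\[
\int\omega u\leq CY,\qquad\Big|\int\omega\big(|W|^2-|\tilde W|^2\big)\Big|\leq CY.
\]
Choosing $\omega=1$ on $B_{5R/4}$ gives $\int_{B_{5R/4}}u\leq CY$, which bounds $\AR$.

Now choose $\omega=1$ on $B_R$ with support in $B_{5R/4}$. We have
\[
|W-\tilde W|^2=|W|^2-|\tilde W|^2+2\tilde fu+\tfrac12\nabla\tilde f\cdot\nabla u.
\]
Only the last term remains to be estimated. Since $\Delta\tilde f\geq-C$ in the sense of distributions and $\omega u\geq0$,
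\[
\int\omega\nabla\tilde f\cdot\nabla u=\int\nabla\tilde f\cdot\nabla(\omega u)-\int u\nabla\tilde f\cdot\nabla\omega\leq C\int_{B_{5R/4}}u\leq CY.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $\eta$ from Lemma \ref{lem:saturation}. Then \eqref{eq:cacc2} gives $X_\eta(3R/2,R/8)\leq CR^{d-6}$. Lemma \ref{lem:conversion} yields
\[
\AR+\DR\leq CR^{-1}\big(R^{-1}R^{d-5}+R^{d-6}\big)\leq CR^{d-7}.\qedhere
\]
\end{proof}

\section{Exponential decay}\label{sec:exp}

Slow decay requires very light parts of the sample, and it requires at least two dimensions.

\begin{theorem}[Exponential locality]\label{thm:exp}
Consider an $R$-pair with common part $\nu$.
\begin{enumerate}
\item[(i)] Let $\underline m\in(0,1]$. Assume that $\nu$ is a sum of Dirac measures with weights at least $\underline m$, or that $\nu(B(x,1))\geq\underline m$ for all $x\in B_{2R-1}$. Then
\[
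\AR+\DR\leq CR^{d-1}\exp(-c\,\underline m^{1/8}R).
\]
\item[(ii)] If $d=1$, then $\AR+\DR\leq Ce^{-cR}$ without further assumptions.
\end{enumerate}
\end{theorem}

\subsection{Samples with a lower mass bound}
\begin{proof}[Proof of Theorem \ref{thm:exp}(i)]
We claim that the atoms retained in Section \ref{sec:reduction} satisfy $b_i\geq\delta:=c\,\underline m^{1/4}$. Consider the configuration before any atoms are discarded. Under the first assumption, $\underline m\leq m_i(b)\leq Cb_i^4$. Under the second, for each $x\in B_{2R-1}$ the atoms in $B(x,1.1)$ have total mass at least $\underline m$, and their cells lie in $B(x,3)$. One of them therefore has height at least $c\,\underline m^{1/4}$, and so $s(x)\geq c\,\underline m^{1/4}$. Since $b_i\geq s$ on the non-empty cell $V_i$, the claim follows.

Take $\eta=1$. Every edge with $\chi_i\neq\chi_j$ lies in $B_{r+2L}$, where the vector $Z$ belonging to $(r+2L,L)$ equals $z^{4/7}$. If this pair is admissible, \eqref{eq:cacc1} and Proposition \ref{prop:hardy} give
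\[
X_1(r,L)\leq C\Big(\frac1{\delta L^2}+\frac1L\Big)X_1(r+2L,L).
\]
Choose $L=C\delta^{-1/2}$ so that the factor is at most $\frac12$. If $L>R/100$, the assertion follows from Theorem \ref{thm:upper}. Otherwise we iterate and use $X_1\leq CR^d$, which follows from \eqref{eq:cacc2}. This gives $X_1(3R/2,L)\leq CR^de^{-cR/L}$, and Lemma \ref{lem:conversion} completes the proof.
\end{proof}

\subsection{The real line}
\begin{proof}[Proof of Theorem \ref{thm:exp}(ii)]
In the setting \eqref{eq:setting}, $f$ and $\tilde f$ have the same zero set. Let $\psi=0$ there and $\psi=1-f/\tilde f$ elsewhere.

We first show that for $\lambda\in(0,1)$ no component $J$ of the open set $\{\lambda\tilde f>f\}=\{\psi>1-\lambda\}$ is contained in $B_{3R/2}$. Suppose the contrary, and let $\tilde V_j$ meet $J$. Then $\lambda\tilde b_j^2>b_j^2$, so the set $U_j=\{\lambda\tilde s_j^2>f\}$ contains $V_j$. On the line each ratio $k_i/k_j$ is monotone on $\{k_j>0\}$, so $U_j$ is an interval. It meets $J$ and lies in $\{\lambda\tilde f>f\}$, whence $V_j\subset U_j\subset J$. Summing over all such $j$ gives
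\[
\int_J\tilde f\leq\sum_j\tilde p_j\leq\sum_jp_j\leq\int_Jf,
\]
a contradiction. Thus $\psi$ is quasiconvex on $B_{3R/2}$: it is first non-increasing and then non-decreasing.

Let $\varepsilon=e^{-R/200}$. The total variation of $\log\max\{\psi,\varepsilon\}$ on $B_{3R/2}$ is at most $R/100$. Consider the $\lfloor R/30\rfloor$ shells $\{r\leq|x|\leq r+15\}$, $r=R,R+15,\dots$, that lie in $B_{3R/2}$. Call a shell \emph{good} if this function oscillates by at most $1$ on each of its two intervals. At least $R/50$ shells are good.

Set $a(r)=\int_{B_r}(\tilde f-f)$ and $\omega(x)=\min\{1,(r+8-|x|)_+\}$. Since $\tilde p_i\leq p_i$, we have $\int\tilde f\,\omega(\tilde T)\leq\int f\,\omega(T)$. Therefore
\[
a(r)\leq\int(\tilde f-f)\,\omega(\tilde T)\leq\int_{r+5\leq|x|\leq r+10}f\,|T-\tilde T|\leq\frac12\int_{r+5\leq|x|\leq r+10}\tilde f\,|\psi'|,
\]
where the last step uses $\psi'=2(f/\tilde f)\big(\tan(\tilde T-x)-\tan(T-x)\big)$. Let $U$ be one interval of the shell and $U'$ its middle third. Quasiconvexity gives $\int_{U'}|\psi'|\leq2\sup_U\psi$. Every $k_j$ that is non-zero somewhere on $U'$ is supported in $U$, so $\sup_{U'}\tilde f\leq C\int_U\tilde f$. For a good shell $\sup_U\psi\leq e\,(\inf_U\psi+\varepsilon)$. As $\tilde f\psi=\tilde f-f$, we obtain
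\[
a(r)\leq C\big(a(r+15)-a(r)\big)+C\varepsilon.
\]
Hence $a(r)\leq(1-c)\,a(r+15)+\varepsilon$ for good shells, while $a(r)\leq a(r+15)\leq CR$ for all shells. It follows that $a(R)\leq Ce^{-cR}$.

Finally, $u=\tilde f-f$ is bounded and Lipschitz, so $\sup_{B_R}u\leq Ca(R)^{1/2}$. By semiconvexity the measure $u''$ has total variation at most $CR$ on $B_R$. Integration by parts gives $\int_{B_R}|u'|^2\leq CR\sup_{B_R}u$, which bounds $\DR$.
\end{proof}

\section{An extremal example}\label{sec:lower}

\begin{theorem}[Sharpness]\label{thm:lower}
Let $d\geq2$ and $B_{5R}\subset\Omega$. There is an $R$-pair of finitely supported samples with
\[
\AR\geq cR^{d-7}\qquad\text{and}\qquad\DR\geq cR^{d-7}.
\]
\end{theorem}

The samples look like zippers: two interlocking rows of heavy teeth, with a chain of light atoms between them. We prescribe the heights and read off the masses.

\subsection{A zipper}
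Write $x=(x_1,x_2,x')$ with $x'\in\R^{d-2}$, and let $n=\lceil2R\rceil$. The teeth and the chain are
\[
\T_l=\{x_1=l\varrho,\ \tfrac\varrho3\leq(-1)^lx_2\leq\varrho,\ |x'|\leq\varrho\},\quad|l|\leq n+3,\qquad\quad y_l=\big((l-\tfrac12)\varrho,0,0\big),\quad|l|\leq n.
\]
For the moment every point of the teeth is treated as an atom of height $1$. Together they contribute $s_*(x)=\max\{k(x-y):y\in\bigcup_l\T_l\}$ to the maximum $s$. The atom $y_l$ has height $\delta e^{H_l}$, where $\delta$ is small and $0\leq H_l\leq\frac12$.

The cells of the chain lie in the tube $\{|x_2|\leq\varrho,\ |x'|\leq\varrho\}$. In this tube, for $|l|\leq n+2$, use the coordinates $t=x_1-l\varrho$ and $\xi=-(-1)^lx_2$. If $|t|\leq\varrho/2$ and $\xi\leq\varrho/3$, then $\T_l$ is within distance $5\varrho/6$, so $s_*\geq c$. If $|t|\leq\varrho$ and $\xi\geq\varrho/3$, then
\begin{equation}\label{eq:wall}
s_*=\max\{|\sin t|,k_{\rm tip}\},\qquad k_{\rm tip}=k(t,\xi+\tfrac\varrho3,0).
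\end{equation}
Here $|\sin t|$ comes from $\T_{l\pm1}$, and $k_{\rm tip}$ comes from $\T_l$ and vanishes for $\xi\geq2\varrho/3$. The cells of the chain are therefore contained in the slits
\[
\Sigma_l=\{|t|\leq3\delta,\ \tfrac{2\varrho}3-6\delta\leq\xi\leq\varrho,\ |x'|\leq\varrho\}.
\]
The only chain atoms that reach $\Sigma_l$ are $y_l$ and $y_{l+1}$. Their kernels are $k_-$ and $k_+$, where $k_\pm=k(t\mp\frac\varrho2,\xi,x')$. Define
\[
G(H,E)=\int_{\Sigma_l}k_-^2\;1\{\delta e^Hk_-\geq s_*,\ k_-\geq e^Ek_+\}\dd x,
\]
which is independent of $l$ and at most $C\delta$. By reflection symmetry, the mass of $y_l$ for $|l|<n$ is
\begin{equation}\label{eq:chainmass}
\delta^4e^{4H_l}\big[G(H_l,H_{l+1}-H_l)+G(H_l,H_{l-1}-H_l)\big].
\end{equation}

\begin{lemma}\label{lem:slit}
There is $\Gamma>0$, depending only on $d$, such that for small $\delta$, $0\leq H\leq\frac12$ and $|E|\leq\delta/4$ one has $G(0,0)>0$ and
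\[
G(H,E)\leq G(0,0)-\Gamma E+C\delta\,(H+|E|).
\]
\end{lemma}
\begin{proof}
The difference $G(H,E)-G(0,E)$ is at most the volume of the part of $\Sigma_l$ where one of the three functions $\pm\sin t-\delta k_-$ and $k_{\rm tip}-\delta k_-$ lies in $(0,2\delta H]$. The first two are monotone in $t$ with slope at least $\frac12$ in modulus. The third has $\xi$-derivative at most $-\frac12$ on the interval where $k_{\rm tip}>0$. Thus $G(H,E)-G(0,E)\leq C\delta H$.

Now let $H=0$ and fix $(\xi,x')$. Let $a$ be the common value of $k_\pm$ at $t=0$. The condition $\delta k_-\geq|\sin t|$ forces $|t|\leq2\delta a$, and it holds for $|t|\leq\delta a/2$. We may thus assume $a>0$. For $|t|\leq2\delta a$,
\[
k_\pm=a\,(1+O(\delta)),\qquad\partial_tk_\pm=\pm\sigma\,(1+O(\delta)),\qquad\text{where }\sigma=\partial_tk_+|_{t=0}\in[\tfrac12,1].
\]
In this range the condition $k_-\geq e^Ek_+$ is therefore equivalent to $t\leq t_E$, where
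\[
t_E=-\frac{aE}{2\sigma}\,(1+O(\delta)),\qquad|t_E|\leq\delta a/2.
\]
If $\xi\geq2\varrho/3$, the line contributes $\int_0^{t_E}k_-^2\dd t=-\frac{a^3E}{2\sigma}(1+O(\delta))$ to $G(0,E)-G(0,0)$. The other lines form a set of measure $O(\delta)$, and each contributes $O(|E|)$. This proves the inequality with
\[
\Gamma=\int_{\{\xi\geq2\varrho/3,\ a>0\}}\frac{a^3}{2\sigma}\dd\xi\dd x'.
\]
Both $\Gamma$ and $G(0,0)$ are positive because $a>0$ at $(\xi,x')=(3\varrho/4,0)$.
\end{proof}

\subsection{Propagation along the chain}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{The samples.} Let $b$ be the heights with all $H_l=0$, and let $\hat b$ be the heights with
\[
H_l=\frac{\delta\,(l+n)^2}{16n},\qquad\text{where}\quad\delta=\frac{c_0}{n^2}.
\]
Then $H_l\leq\delta n/4$, the first differences are at most $\delta/4$, and the second differences equal $\delta/(8n)$. By \eqref{eq:chainmass} and Lemma \ref{lem:slit}, for $|l|<n$,
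\[
m_l(\hat b)-m_l(b)\leq\delta^4\Big(-\frac{\Gamma\delta}{8n}+C\delta^2n\Big)<0,
\]
provided $c_0$ is a sufficiently small constant depending on $d$.

Replace each tooth by a finite $\varepsilon$-net of it. As $\varepsilon\to0$ the contribution of the nets to $s$ converges to $s_*$ from below, so the masses of the chain atoms converge. The strict inequalities thus persist for small $\varepsilon$. The net points and $y_{-n}$ have the same height in $b$ and $\hat b$, so their masses can only decrease from $b$ to $\hat b$. All masses $m_i(b)$ are positive.

Take the translates of this configuration by all vectors of $\{0\}\times5\varrho\,\mathbb Z^{d-1}$ of length at most $R/2$. Kernels of different copies have disjoint supports, all contained in $B_{5R}$. Define
\[
\mu_1=\sum_im_i(b)\,\delta_{y_i},\qquad\mu_2=\sum_i\max\{m_i(b),m_i(\hat b)\}\,\delta_{y_i},
\]
where $i$ runs over all atoms. These measures differ only at the last atom of each chain, which lies outside $B_{2R}$. Since $\mu_1(B(x,1))\leq|B_3|$, they form an $R$-pair after multiplication by a constant. This only multiplies $W$ and $\tilde W$ by a constant, so we omit it. By Lemma \ref{lem:comparison}(i), the heights $\tilde b$ of $\mu_2$ satisfy $\tilde b\geq\hat b\geq b$.

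\emph{The discrepancies.} Fix a copy, an index $|l|\leq R/4$, and $(\xi,x')$ in a small fixed ball around $(3\varrho/4,0)$ on which $\xi\geq2\varrho/3$ and $a\geq c$. Consider the segment $0<t<\varrho$. These segments are disjoint, lie in $B_R$, and have total cross-section at least $cR^d$. With $H=H_{l+1}\geq c/R$ we have $\delta^3H\geq cR^{-7}$. It therefore suffices to show that almost every segment contributes at least $c\delta^3H$ to both $\int(\tilde f-f)$ and $\int|W-\tilde W|^2$.

For $0<t<\delta a/2$ we have $s=\delta k_+$ and $\tilde s\geq e^Hs$. This proves the first bound.

For the second, consider
\[
J=\Big\{t\in(0,3\delta):\ e^{H/3}\leq\frac{\sin t}{\delta k_+}\leq e^{2H/3}\Big\}.
\]
This is an interval of length at least $c\delta H$ on which $t\geq c\delta$ and $\tilde s\geq\delta e^Hk_+\geq e^{H/3}\sin t$. The only atoms that reach it are $y_l$, $y_{l+1}$ and net points of $\T_{l+1}$. If $\varepsilon$ is small, then $T\in\T_{l+1}$ on $J$, and $|W|=s\geq c\delta$ by \eqref{eq:W}. There are two cases.

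Suppose that $\tilde T\in\{y_l,y_{l+1}\}$ a.e.\ on $J$. Then $|T-\tilde T|\geq\varrho/2$. By \eqref{eq:twist} and \eqref{eq:W}, the vectors $W$ and $\tilde W$ form an angle of at least $c$. Hence $|W-\tilde W|\geq c\delta$ on $J$, and the segment contributes at least $c\delta^3H$.

Otherwise $\tilde b_jk_j\geq e^{H/3}\sin t$ at some $t_0\in J$, for a net point $y_j\in\T_{l+1}$. Let $r\geq\varrho-t$ denote the distance to $y_j$. For $t_0\leq t<\varrho$ we have $r<\varrho$ and
\[
\partial_t\log k_j=\frac{\tan r}r\,(\varrho-t)\geq\tan(\varrho-t)=\partial_t\log\sin t.
\]
So $\tilde s\geq e^{H/3}\sin t$ on $[t_0,\varrho]$, whereas $s\leq\sin t$ on $[\varrho/2,\varrho]$ by \eqref{eq:wall}. The segment then contributes at least $\int(\tilde f-f)^2\dd t\geq cH^2\geq c\delta^3H$.
\end{proof}

\section{Conclusion and outlook}
For the uniform reference measure, the HK logarithm of every sample of bounded local mass is determined locally, up to a mean squared error of order $(\kappa/R)^7$. For $d\leq6$ even the total error on $B_R$ tends to zero. For $d\geq2$ the exponent cannot be improved. The obstruction is the cut-off at distance $\pi/2$, which creates thin slits along which perturbations travel with little loss.

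Several questions remain open. Our rate is sharp for the average over $B_R$, but we have not determined the worst case on a ball of fixed radius; in the plane Theorem \ref{thm:upper} bounds it by $CR^{-5}$. We do not know whether the power $\underline m^{1/8}$ in Theorem \ref{thm:exp} is optimal. Finally, the integrations by parts in Proposition \ref{prop:network} use the uniformity of $\mu_0$, and it would be useful to know which rate holds when the reference measure is an average of the samples.

\begin{thebibliography}{99}
\bibitem{Agmon} S. Agmon, \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}, Princeton University Press, 1982.
\bibitem{BSW} D. P. Bourne, B. Schmitzer and B. Wirth, \emph{Semi-discrete unbalanced optimal transport and quantization}, European J. Appl. Math. (2025), arXiv:1808.01962.
\bibitem{CG} L. A. Caffarelli and C. E. Guti\'errez, \emph{Properties of the solutions of the linearized Monge--Amp\`ere equation}, Amer. J. Math., 119 (1997).
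\bibitem{CCST} T. Cai, J. Cheng, B. Schmitzer and M. Thorpe, \emph{The linearized Hellinger--Kantorovich distance}, SIAM J. Imaging Sci., 15 (2022), pp.~45--83.
\bibitem{CPSV} L. Chizat, G. Peyr\'e, B. Schmitzer and F.-X. Vialard, \emph{An interpolating distance between optimal transport and Fisher--Rao metrics}, Found. Comput. Math., 18 (2018).
\bibitem{Del} A. Delalande, \emph{Nearly tight convergence bounds for semi-discrete entropic optimal transport}, arXiv:2110.12678.
\bibitem{DM} A. Delalande and Q. M\'erigot, \emph{Quantitative stability of optimal transport maps under variations of the target measure}, Duke Math. J., 172 (2023).
\bibitem{FS} R. L. Frank and R. Seiringer, \emph{Non-linear ground state representations and sharp Hardy inequalities}, J. Funct. Anal., 255 (2008).
\bibitem{GGV} T. Gallou\"et, R. Ghezzi and F.-X. Vialard, \emph{Regularity theory and geometry of unbalanced optimal transport}, arXiv:2112.11056.
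\bibitem{KMT} J. Kitagawa, Q. M\'erigot and B. Thibert, \emph{Convergence of a Newton algorithm for semi-discrete optimal transport}, J. Eur. Math. Soc., 21 (2019).
\bibitem{KMV} S. Kondratyev, L. Monsaingeon and D. Vorotnikov, \emph{A new optimal transport distance on the space of finite Radon measures}, Adv. Differential Equations, 21 (2016).
\bibitem{LM} C. Letrouit and T. Manole, \emph{Sharp stability of Brenier potentials and its link to Poincar\'e inequalities}, arXiv:2610.37659.
\bibitem{LMS} M. Liero, A. Mielke and G. Savar\'e, \emph{Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures}, Invent. Math., 211 (2018).
\bibitem{MNS} I. Medina, T. S. Nguyen and B. Schmitzer, \emph{Domain decomposition for entropic unbalanced optimal transport}, arXiv:2410.08859.
\bibitem{MDC} Q. M\'erigot, A. Delalande and F. Chazal, \emph{Quantitative stability of optimal transport maps and linearization of the 2-Wasserstein space}, in Proceedings of AISTATS, 2020.
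\bibitem{Moser} J. Moser, \emph{On Harnack's theorem for elliptic differential equations}, Comm. Pure Appl. Math., 14 (1961).
\bibitem{OAI} OpenAI, \emph{Sharp one-third stability of Brenier maps}, preprint, 2026, github.com/openai/math.
\bibitem{SS} C. Sarrazin and B. Schmitzer, \emph{Linearized optimal transport on manifolds}, arXiv:2303.13901.
\bibitem{Wang} W. Wang, D. Slep\v{c}ev, S. Basu, J. A. Ozolek and G. K. Rohde, \emph{A linear optimal transportation framework for quantifying and visualizing variations in sets of images}, Int. J. Comput. Vis., 101 (2013).
\end{thebibliography}

\end{document}
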